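# A ONE-INEQUALITY PROOF THAT EFFICIENT SOLUTIONS ARE AVERAGE OPTIMAL UNDER BOUNDED REACHABILITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study deterministic infinite horizon optimization with time-varying data and finitely many decisions per period. Schochetman and Smith proved that, if costs are uniformly bounded and a Bounded Reachability property holds, then every *efficient* solution (one that is a least-cost route to each state it visits) is average-cost optimal. We derive this theorem from a single inequality, which is an instance of the definition of efficiency. The efficient solution is compared with its competitor at horizons a fixed distance apart, and this distance disappears in the long-run average. The proof needs the costs to be bounded only from above. Under the same assumptions, the same inequality identifies the optimal average cost as the upper limit of the finite horizon optimal average costs.

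## 1. Introduction

A sequence of decisions over an unbounded horizon can be judged in the long run, by its average cost per period, or in the short run, by whether it arrives at each of its states as cheaply as possible. A solution passing the second test is called *efficient* (see Halkin [1974] for the related notion of finite optimality, and Ryan, Bean, and Smith [1992] for the discounted case). The main theorem of Schochetman and Smith [1998, Theorem 4.2] connects the two tests. It says that efficient solutions are average-cost optimal, provided that one-period costs lie in a fixed interval $[-B,B]$ and that, roughly speaking, any state can be reached from any other within $R$ periods.

Their proof approximates an efficient solution $v$ by finite horizon optima in the product topology. It then splices a competitor $x$ into one of these optima, cancels a common tail, and transfers the result back to $v$. With $C_K$ denoting total cost through period $K$, the outcome is $C_K(v)\le C_K(x)+2RB$.

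Schochetman and Smith [2005] returned to the subject with more general state spaces and reachability conditions, and Wachs, Schochetman, and Smith [2011] extended it to Markov decision processes. The simplest earlier argument known to us, which we attribute to the 2005 paper, splices $x$ directly into $v$. (That attribution is from memory and has not been rechecked against the text.) In the present setting, the argument leaves $x$ at time $K$, meets $v$ at some time $L\le K+R$, and makes two estimates:

$$C_L(v)\le C_K(x)+RB \qquad\text{and}\qquad C_K(v)\le C_L(v)+RB.$$

The first uses efficiency and the upper bound on costs. The second brings $v$ back to horizon $K$ and uses the lower bound; for nonnegative costs it reads $C_K(v)\le C_L(v)$.

In this paper, we show that there is no need to come back. If the spliced path stays with $v$ until time $K+R$, then efficiency gives

$$C_{K+R}(v)\le C_K(x)+RB.$$

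This already proves the theorem, because an upper limit is unchanged by a fixed shift of index. No approximating sequence is needed, the meeting time $L$ enters no estimate, and the second estimate disappears together with the lower bound on costs. The omitted step is not implicit in our proof: we give an example in which the proof applies, although even $C_K(v)\le C_K(x)+o(K)$ is false.

The splice is due to Schochetman and Smith. Indeed, a case of the last displayed inequality occurs midway through their proof of value convergence [1998, Theorem 6.2]. That proof takes the main theorem as an input and again returns to equal horizons. Our contribution is the observation that this intermediate inequality suffices by itself for both theorems.

In section 2, we describe the model. In section 3, we define efficient solutions and, for completeness, prove that they exist. Section 4 contains the proof of the main theorem, which uses only the definitions, followed by two examples concerning the cost bounds. In section 5, we deduce value convergence.

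## 2. Problem Formulation

A system starts in a given state $s_0$, and we put $S_0=\{s_0\}$. If it begins period $j=1,2,\ldots$ in state $s\in S_{j-1}$, then a decision $y$ is chosen from a finite non-empty set $Y_j(s)$, a real cost $c_j(s,y)$ is paid, and the period ends in state $f_j(s,y)$. The set of all states so obtained is $S_j$. We assume throughout, except in Example 4.5, that for some $0<B<\infty$,

$$c_j(s,y)\le B,\qquad \forall j\ge 1,\quad \forall s\in S_{j-1},\quad \forall y\in Y_j(s). \tag{2.1}$$

This is the model of Schochetman and Smith [1998], except that they require $|c_j(s,y)|\le B$.

We view the model as a network. Its nodes are the pairs $(j,s)$ with $s\in S_j$, and each $y\in Y_j(s)$ is an arc of cost $c_j(s,y)$ from $(j-1,s)$ to $(j,f_j(s,y))$. The feasible decision sequences are, by definition, the directed paths starting at $(0,s_0)$. Let $X_N$ be the finite non-empty set of such paths with $N$ arcs, and let $X$ be the set of infinite ones.

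For a feasible sequence $x$ of length at least $N$, let $s_N(x)$ be its state at the end of period $N$, and put

$$C_N(x)=\sum_{j=1}^N c_j(s_{j-1}(x),x_j),\qquad A_N(x)=\frac{C_N(x)}{N}\quad (N\ge1).$$

The *average cost* of $x\in X$ is

$$A(x)=\limsup_N A_N(x)\in[-\infty,B].$$

A solution $v\in X$ is *average-cost optimal* if $A(v)\le A(x)$ for all $x\in X$.

## 3. Efficient Solutions

Call $u\in X_N$ *shortest* if $C_N(u)\le C_N(w)$ for every $w\in X_N$ with $s_N(w)=s_N(u)$. A solution $v\in X$ is *efficient* if each of its finite initial segments is shortest.

The following lemma is not used in the proof of the main theorem. Schochetman and Smith obtain it from compactness; we use the combinatorial form of that argument, due to König [1927].

**Lemma 3.1.** *An efficient solution exists.*

*Proof.* An initial segment of a shortest path is shortest, since replacing it by a cheaper path to the same node would lower the total cost. Each $X_N$ contains a shortest path, so the empty path is an initial segment of infinitely many shortest paths. If a path has this property, then so does one of its finitely many one-arc extensions. Choosing such extensions successively gives some $v\in X$. Each finite initial segment of $v$ begins a shortest path, and is therefore shortest. $\square$

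## 4. State-Reachability and Average-Cost Optimality

We use the reachability hypothesis of Schochetman and Smith [1998, Definition 4.1] without change.

**Definition 4.1 (Bounded Reachability).** *Bounded Reachability holds, with a positive integer $R$ as its bound, if the following is true. Whenever $K\ge1$, $s\in S_K$, and $t_j\in S_j$ for $K\le j\le K+R$, there are $L\in\{K,\ldots,K+R\}$ and $y\in X_L$ with $s_K(y)=s$ and $s_L(y)=t_L$.*

**Theorem 4.2.** *Suppose that (2.1) and Bounded Reachability hold. Then every efficient solution $v$ satisfies*

$$C_{K+R}(v)\le C_K(x)+RB,\qquad \forall K\ge1,\quad \forall x\in X_K, \tag{4.1}$$

*and is average-cost optimal.*

*Proof.* Apply Definition 4.1 with $s=s_K(x)$ and $t_j=s_j(v)$ to obtain $L$ and $y$. Follow $x$ until time $K$, then $y$ until time $L$, and then $v$ until time $K+R$. This path ends in state $s_{K+R}(v)$. It consists of $x$ and $R$ further arcs, so it costs at most $C_K(x)+RB$. Since $v$ is efficient, (4.1) follows.

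For $x\in X$, apply (4.1) to the initial segments of $x$ and divide by $K+R$. Since $K/(K+R)\to1$ and $RB/(K+R)\to0$,

$$A(v)=\limsup_K\frac{C_{K+R}(v)}{K+R}\le\limsup_K\frac{C_K(x)+RB}{K+R}=A(x).\qquad\square$$

**Corollary 4.3.** *Suppose that (2.1) and Bounded Reachability hold. Then there is a solution which is both efficient and average-cost optimal.*

*Proof.* Apply Theorem 4.2 to the solution given by Lemma 3.1. $\square$

Both earlier arguments described in section 1 pass through the equal-horizon statement

$$\limsup_K\,[A_K(v)-A_K(x)]\le0. \tag{4.2}$$

The next example shows that (4.2) can fail under the hypotheses of Theorem 4.2, so our proof cannot be relying on it.

**Example 4.4.** Let $s_0=0$, and for all $j\ge1$ let $Y_j(s)=S_j=\{0,1\}$ and $f_j(s,y)=y$. Bounded Reachability holds with $R=1$. Define

$$c_j(s,y)=\begin{cases}-jy, & \text{if } j\in\{2,4,8,\ldots\},\\ -(j-1)(1-s), & \text{if } j-1\in\{2,4,8,\ldots\},\\ 0, & \text{otherwise.}\end{cases}$$

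These costs are nonpositive, so (2.1) holds. For each $n\ge1$, every solution receives a rebate of $2^n$. It arrives in period $2^n$ if that period ends in state 1, and one period later otherwise. The cost of a finite feasible path thus depends only on its last node, so every feasible solution is efficient.

Take $v=(0,0,\ldots)$ and $x=(1,1,\ldots)$. Both are average-cost optimal by Theorem 4.2. However, $A_K(v)-A_K(x)=1$ for $K=2,4,8,\ldots$, so (4.2) fails.

The upper bound on costs, by contrast, cannot simply be deleted, even when the costs are nonnegative.

**Example 4.5.** Keep the states and decisions of Example 4.4, but set

$$c_j(0,0)=0,\qquad c_j(1,1)=1,\qquad c_j(0,1)=c_j(1,0)=j.$$

A feasible path ending period $N$ in state 1 last switched to that state in some period $j\le N$, and so costs at least $j+(N-j)=N$. The solution $v=(1,1,\ldots)$ has $C_N(v)=N$ and is therefore efficient. Yet $A(v)=1$, while $(0,0,\ldots)$ has average cost 0.

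## 5. Value Convergence

Inequality (4.1) allows a different competitor at each horizon. It therefore also gives the value convergence theorem of Schochetman and Smith [1998, Theorem 6.2], without a second splicing argument. Let

$$A^*=\inf_{x\in X}A(x),\qquad A_N^*=\min_{x\in X_N}A_N(x).$$

**Theorem 5.1.** *Suppose that (2.1) and Bounded Reachability hold. Then $A^*=\limsup_N A_N^*$.*

*Proof.* Let $v$ be efficient (Lemma 3.1), so that $A(v)=A^*$ by Theorem 4.2. Choosing $x\in X_K$ of least cost in (4.1), we obtain

$$A^*_{K+R}\le A_{K+R}(v)\le\frac{KA_K^*+RB}{K+R},\qquad \forall K\ge1.$$

Both outer terms have upper limit $\limsup_N A_N^*$, and the middle term has upper limit $A^*$. $\square$
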